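# Constant Depth Minimax Tomography and Sharp Block Size Thresholds for Periodic Clifford Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two layer periodic Clifford ensemble measures $n$ qubits on a ring using random gates on blocks of $k$ qubits. Zhao proved that it attains the minimax trace norm rate over states whose spectral tails decay like $s^{1-\alpha}$, provided $k2^{k/2}$ exceeds a constant multiple of $n$. We determine which block sizes are needed, and the answer changes at $\alpha=2$. For $1<\alpha<2$, one estimator attains the rate with no logarithmic loss as soon as $k$ exceeds an absolute constant, and hence at circuit depth independent of $n$. This holds for all sample sizes up to a factor $d^{O(1/k)}$ below the start of the full dimensional regime, where $d=2^n$. For these exponents, the rate is attained at every sample size if and only if $n=O(k4^k)$. For $\alpha\ge2$, it is attained at every sample size if and only if $n=O(k2^{k/2})$. The estimator repeatedly halves a candidate subspace in classical postprocessing. Its main ingredient is a bounded matrix score whose mean dominates the unknown state and has controlled rank.

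## I. Introduction

A state of rank $r$ in dimension $d$ can be estimated from $T$ nonadaptive single copy measurements with trace norm error of order $r\sqrt{d/T}$, and this order is optimal [1], [8], [9]. The standard optimal measurements entangle all $n=\log_2d$ qubits. Some entangling gates are unavoidable, since single qubit measurements lose an exponential factor on general mixed states [7], although they are nearly optimal for pure states [6]. This raises the question of how much depth optimal estimation requires when the eigenvalues decay.

Cho and Kim [2] studied tomography with two staggered layers of $k$ qubit Clifford gates, an architecture from [3] that has depth $O(k)$. They obtained the rank $r$ rate up to a logarithm when $k2^{k/2}=\Omega(n)$. They also treated full rank states, with one layer when $k2^k=\Omega(n)$ and with two layers in their Appendix G. Zhao [1, Theorem 3] removed the logarithm and proved adaptive minimax optimality over polynomial spectral decay classes under the condition
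$$k2^{k/2}\ge (92/\ln2)\,n. \tag{1}$$
The variance bound of Cho, Oh, and Kim [4] and the bootstrapping method of Cho and Kim [5] also assume $k2^{k/2}=\Omega(n)$. All of these guarantees use blocks of at least logarithmic size. Sharpening (1) is raised as an open direction in [1].

We keep the experiment of [1] and change only the reconstruction. For decay exponents $\alpha<2$, we replace (1) by $k\ge k_0$, with $k_0$ absolute, on all but the last part of the spectral regime (Theorem 2). For every $\alpha>1$, we then give a necessary and sufficient condition for optimality at all sample sizes (Theorem 3). The condition is $n=O(k4^k)$ when $\alpha<2$, which allows blocks asymptotically one quarter as long as (1) does. When $\alpha\ge2$, no estimator can relax (1) by more than its constant.

The analysis in [1] needs a well conditioned score covariance, which small blocks do not provide. Our estimator retains a direction when either its signal or its empirical variance is large, discards the other half of the space, and repeats. We construct scores whose noise decreases geometrically along this sequence.

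Several tools have known antecedents. Successive restriction to estimated subspaces is used with adaptive measurements in [10], [11], whereas our measurements are fixed in advance. The last step of the estimator is a selection rule in the style of Goldenshluger and Lepski [12]. The bounded scores are a form of Kashin representation [15]. We obtain them from an inequality of Littlewood's $4/3$ type [13], proved by separating large and small coefficients as in [14]. The lower bounds use the random rank two component of [1], perturbations along rarely measured Pauli matrices as in [7], and a failure of anticoncentration of the kind studied in [17], [18].

Section II fixes the model and Section III states the results. Section IV derives the upper bounds from two circuit estimates, which Section V proves. Section VI proves the lower bounds, and Section VII lists what remains open. The Appendix contains two calculations on a single block.

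## II. Experiment and Parameter Classes

### A. States, classes, and risks

The letters $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Their values may change between occurrences. For a positive semidefinite matrix, $p_1\ge p_2\ge\cdots$ are its eigenvalues and $\tau_s=\sum_{i>s}p_i$. For $\alpha>1$ and $L\ge1$, the class $\mathcal C_{\alpha,d}(L)$ consists of the $d\times d$ density matrices with $\tau_s\le Ls^{1-\alpha}$ for all $s\ge1$. Put
$$\eta=\sqrt{d/T},\qquad \mathsf r_{\alpha,L}=\min\{1,\ L^{1/\alpha}\eta^{1-1/\alpha},\ d\eta\}.$$
The spectral branch of this rate gives way to the full dimensional branch at $T=d^{2\alpha+1}/L^2$.

We write $\mathfrak R_T(\mathcal C)$ for the minimax value of $\mathbb E_\rho\|\hat\rho-\rho\|_{\rm tr}$ on a class $\mathcal C$, over all randomized nonadaptive single copy designs and all estimators. The same quantity for the fixed design below is $\mathfrak R_T^{\rm per}(\mathcal C)$.

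### B. The periodic measurement ensemble

Throughout, $k$ is an even divisor of $n$, and
$$m=n/k,\qquad q=2^{k/2},\qquad Q=2^k,\qquad d=Q^m.$$
Cut the ring into $m$ blocks of $k$ consecutive qubits in two ways, offset by $k/2$. Let $U_1$ and $U_2$ be tensor products of independent uniform Clifford gates on the first and second partitions. Each copy receives a fresh circuit $U=U_2U_1$ and is measured in the computational basis. Its record consists of the gates and the outcome $x$. Set $B=|\psi\rangle\langle\psi|=U^*|x\rangle\langle x|U$. Under the reference law $\nu$, the outcome is uniform and independent of the gates. Under the state $\rho$, the record has density $f_\rho=d\operatorname{tr}(\rho B)$ with respect to $\nu$.

Let $W_a$, $a\in\mathbb F_2^{2n}$, be the Hermitian Pauli matrices, with $W_0=I$. Let $S$ be the subspace of the $d$ labels for which $UW_aU^*$ is diagonal, and put
$$\beta_a=\operatorname{tr}(W_aB),\qquad \lambda_a=\mathbb P(a\in S),\qquad \rho_a=\operatorname{tr}(W_a\rho).$$
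Then $\beta_a=\pm1$ on $S$ and $\beta_a=0$ elsewhere. Averaging over $x$ annihilates every product of the $\beta_a$ whose labels have nonzero sum. In particular,
$$dB=\sum_a\beta_aW_a,\qquad f_\rho=\sum_a\rho_a\beta_a,\qquad \mathbb E_\nu\beta_a\beta_b=\lambda_a\mathbf 1\{a=b\}. \tag{2}$$
Thus the classical shadow [19] $X=d^{-1}\sum_a\lambda_a^{-1}\beta_aW_a$ satisfies $\mathbb E_\rho X=\rho$.

For a single uniform $k$ qubit Clifford gate, $S$ is a uniform maximal commuting subspace. It contains $r\le k$ given independent commuting labels with probability
$$\pi_r=\prod_{i=0}^{r-1}\frac{2^i}{Q+2^i}.$$

### C. Results quoted from earlier work

**(F1)** [1, Theorem 11]. If $d\ge514$, then $\mathfrak R_T(\mathcal C_{\alpha,d}(L))\ge c_\alpha\mathsf r_{\alpha,L}$.

**(F2)** [1, Lemma 5]. Let $\mathcal L$ be the linear map with $\mathcal L(\rho)=\mathbb E_\rho[(d+1)B-I]$. If $(d+1)\lambda_a\ge a_0>0$ for all $a$, then any two states satisfy, for $1\le s\le d$,
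$$\|\sigma-\rho\|_{\rm tr}\le4\tau_s(\rho)+4s\|\mathcal L(\sigma-\rho)\|_{\rm op}/a_0.$$

**(F3)** [1, Lemmas 7–8 and proof of Theorem 9]. If $k\ge6$, then $\mathbb E_\nu|\langle u|\psi\rangle|^8\le30d^{-4}e^{14m/q}$ for every unit vector $u$. This is the estimate reached there before (1) is used to bound $m/q$.

**(F4)** [2, Appendix G]. If $a$ is nonzero on every first layer block, then
$$\lambda_a=(Q+1)^{-2m}\operatorname{tr}\begin{pmatrix}1&1\\2Q&Q\end{pmatrix}^{m}.$$

**(F5)** [16]. For $p\ge2$, the Schatten norms satisfy
$$\|M+N\|_p^2+\|M-N\|_p^2\le2\|M\|_p^2+2(p-1)\|N\|_p^2.$$

## III. Estimators and Main Results

### A. The halving estimator

Suppose $T\ge d$ and $n\ge8$. Put $w_j=2^{-j}d$. For $0\le j<n$, set aside a batch of $t_j=\lfloor T/(4(j+1)^2)\rfloor$ records. Then $t_j\ge T/(8(j+1)^2)$, and at least $T/2$ records remain. The estimator depends on matrix scores, scales $\epsilon_j$, an index $j_0$, and a number $\gamma\ge1$. Section IV-C gives two choices, which depend only on $(n,k,T)$.

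1. Start from $P_0=I$. Given a projector $P_j$ of rank $w_j$, convert each record of batch $j$ into a Hermitian score $Z_i$ on the range of $P_j$, and form
$$H_j=\frac1{t_j}\sum_i\Big(Z_i+\frac{Z_i^2}{t_j\epsilon_j}\Big). \tag{3}$$
Let $P_{j+1}$ project onto $w_j/2$ eigenvectors of $H_j$ in that range with the largest absolute eigenvalues.

2. Let $\bar X$ be the average shadow of the remaining records. With $r_j=3\gamma w_j\eta$, define
$$\Delta(\sigma)=\max_{j_0\le j\le n}\big(\|P_j(\sigma-\bar X)P_j\|_{\rm tr}-r_j\big)_+ .$$
Let $(\hat\sigma,\hat\ell)$ minimize $\Delta(\sigma)+r_\ell$ over $j_0\le\ell\le n$ and Hermitian $\sigma=P_\ell\sigma P_\ell$.

3. Output a density matrix $\hat\rho$ nearest to $\hat\sigma$ in trace norm.

### B. Statewise oracle inequalities

The risk is governed by the functional
$$\Psi_\eta(\rho)=\sum_i\min\{p_i,\sqrt{p_i\eta}\}\le1 .$$

**Theorem 1 (Statewise oracle inequalities).** *There is an absolute constant $k_0\ge10$ with the following properties.*

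*(a) Let $k\ge k_0$ and $s_*=\lceil d^{1-k_0/(2k)}\rceil$. One estimator satisfies*
$$\mathbb E_\rho\|\hat\rho-\rho\|_{\rm tr}\le C\,\Psi_\eta(\rho)$$
*for every state with $\tau_{s_*}(\rho)\le s_*\eta$. All states meet this condition when $T\le d^{3-k_0/k}$.*

*(b) For every even divisor $k$ of $n$ and every $T$, one estimator satisfies, for all states,*
$$\mathbb E_\rho\|\hat\rho-\rho\|_{\rm tr}\le Ce^{Cm/Q^2}\min\{\Psi_\eta(\rho),\,d\eta\}.$$

The proof is in Section IV-C. The term $d\eta$ in (b), taken alone, follows directly from Cho and Kim's formula (F4), and we claim no novelty for it.

### C. Spectral class minimax consequences

**Theorem 2 (Minimax tomography at constant depth).** *Let $k\ge k_0$, with no further restriction on $n/k$. The estimator of Theorem 1(a) satisfies*
$$c_\alpha\mathsf r_{\alpha,L}\le\mathfrak R_T(\mathcal C_{\alpha,d}(L))\le\sup_{\rho\in\mathcal C_{\alpha,d}(L)}\mathbb E_\rho\|\hat\rho-\rho\|_{\rm tr}\le C_\alpha\mathsf r_{\alpha,L}$$
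*simultaneously for all $1<\alpha<2$ and $L\ge1$ such that*
$$T\le d^{\,2\alpha+1-2k_0/k}/L^2. \tag{4}$$

*Proof.* The lower bound is (F1). For the upper bound we may assume $\eta\le1$. For any $\alpha>1$ and $i\ge2$, a state in the class has $p_i\le\tau_{\lfloor i/2\rfloor}/\lceil i/2\rceil\le3^\alpha Li^{-\alpha}$. The last bound also holds for $i=1$. With $s=\lceil(L/\eta)^{1/\alpha}\rceil$, this gives
$$\Psi_\eta(\rho)\le L^{1/\alpha}\eta^{1-1/\alpha}+\sqrt{3^\alpha L\eta}\,\sum_{i\le s}i^{-\alpha/2}. \tag{5}$$
For $\alpha<2$, the right side is at most $C_\alpha L^{1/\alpha}\eta^{1-1/\alpha}$. Condition (4) implies $(L/\eta)^{1/\alpha}\le s_*\le d$. Hence $\tau_{s_*}\le s_*\eta$ on the class, and the spectral branch is at most $d\eta$. Apply Theorem 1(a). ∎

To treat all sample sizes, define the worst case inefficiency of the ensemble,
$$\mathfrak I_\alpha(n,k)=\sup_{L\ge1,\ T\ge1}\ \mathfrak R_T^{\rm per}(\mathcal C_{\alpha,d}(L))\big/\mathsf r_{\alpha,L}.$$
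Zhao's theorem gives $\mathfrak I_\alpha\le C$ under (1).

**Theorem 3 (Block size thresholds).** *For every even divisor $k$ of $n$ and every $\alpha>1$,*
$$\mathfrak I_\alpha(n,k)\le C\exp\Big(\frac{Cn}{k2^{k/2}}\Big). \tag{6}$$
*If $1<\alpha<2$, then*
$$c\exp\Big(\frac{cn}{k4^k}\Big)\le\mathfrak I_\alpha(n,k)\le C_\alpha\exp\Big(\frac{Cn}{k4^k}\Big). \tag{7}$$
*For the remaining exponents,*
$$\mathfrak I_2(n,k)\ge\frac{cn}{k2^{k/2}},\qquad \mathfrak I_\alpha(n,k)\ge c_\alpha\exp\Big(\frac{c_\alpha n}{k2^{k/2}}\Big)\quad(\alpha>2). \tag{8}$$
*The lower bounds hold already with $L=1$. Consequently, along any sequence of pairs $(n,k)$, the ensemble attains the minimax rate uniformly in $L$ and $T$ if and only if*
$$n=O(k4^k)\quad\text{for }1<\alpha<2,\qquad\qquad n=O(k2^{k/2})\quad\text{for }\alpha\ge2.$$

*Proof.* Section IV-D proves (6). The upper bound in (7) follows from Theorem 1(b) and (5), and the lower bound is Proposition 11. For (8), apply Proposition 13 at $T=\lfloor de^{2m/(15q)}\rfloor$. There $\eta\le\sqrt2\,e^{-m/(15q)}$ and $\mathsf r_{\alpha,1}\le\eta^{1-1/\alpha}$. ∎

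The table compares the block sizes, with $\mathsf b=\log_2(n/\log_2n)$.

| Exponent and sample size | Sufficient in [1] | This paper |
|---|---|---|
| $1<\alpha<2$, range (4) | $k\ge2\mathsf b+O(1)$ | $k\ge k_0$ is sufficient |
| $1<\alpha<2$, all $T$ | $k\ge2\mathsf b+O(1)$ | $k\ge\mathsf b/2-O(1)$ is necessary and sufficient |
| $\alpha\ge2$, all $T$ | $k\ge2\mathsf b+O(1)$ | $k\ge2\mathsf b-O(1)$ is necessary and sufficient |

When $\alpha\ge2$ and the blocks are too small, the same arguments identify the slower rate on an initial range of sample sizes. For fixed $k$, this range extends to a power of $d$ larger than one.

**Corollary 4.** *Let $k\ge k_0$ and $d\le T\le de^{2m/(15q)}$. Up to constants depending on $\alpha$, the risk $\mathfrak R_T^{\rm per}(\mathcal C_{\alpha,d}(1))$ equals $(d/T)^{1/4}\ln(eT/d)$ for $\alpha=2$ and $(d/T)^{1/4}$ for $\alpha>2$.*

*Proof.* Here $T\le d^2$, so Theorem 1(a) and (5) give the upper bounds. Proposition 13 gives the lower bounds. ∎

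## IV. Statistical Upper Bounds

### A. Required circuit estimates

A *score* is a Hermitian matrix determined by one record. In the next two statements, $P$ is any projector of rank $w\ge1$. Both are proved in Section V.

**Proposition 5 (Bounded scores).** *Let $k\ge4$. There are scores supported on the range of $P$, not depending on $\rho$, of each of the following kinds.*

*(a) $\mathbb E_\rho Z=P\rho P$ and $\|Z\|_{\rm F}\le C^md^{1/4}w^{3/4}$.*

*(b) $\mathbb E_\rho Z=P\Phi(\rho)P$ and $\|Z\|_{\rm F}\le2w$. Here $\Phi$ is linear and, with $R=C^m(d/w)^{16}$, every $\sigma\succeq0$ satisfies*
$$\Phi(\sigma)\succeq\sigma/2,\qquad\operatorname{rank}\Phi(\sigma)\le R\operatorname{rank}\sigma,\qquad\operatorname{tr}\Phi(\sigma)\le R\operatorname{tr}\sigma .$$

Part (b) is what permits constant depth. The factor $C^m$ affects the rank and trace of the mean, but not the size of the noise.

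**Proposition 6 (Shadow moments).** *For every even divisor $k$ of $n$,*
$$d\lambda_a\ge\tfrac45e^{-3m/Q^2}\ \text{ for all }a,\qquad\|X\|_{\rm F}\le\tfrac54e^{3m/Q^2}d. \tag{9}$$
*Let $\mathcal K_P$ be the second moment operator of $PXP$ under $\rho$, acting on the Euclidean space of Hermitian matrices. If $k$ exceeds an absolute constant, then, with $A=Ce^{Cm/Q^2}$ and uniformly in $\rho$,*
$$\operatorname{tr}\mathcal K_P\le A^2d^{4/5}w^{6/5},\qquad\operatorname{tr}\mathcal K_P^2\le A^4d^{8/5}w^{2/5}. \tag{10}$$

We take the constants large enough that $A\ge1$ and $\|X\|_{\rm F}\le Ad$.

### B. One halving step and the selection rule

**Lemma 7.** *Let $Z_1,\dots,Z_t$ be independent copies of a Hermitian matrix $Z$ of even size $w$. Suppose*
$$\sigma:=\mathbb EZ\succeq0,\qquad\|Z\|_{\rm op}\le t\epsilon,\qquad\mathbb E\|Z\|_{\rm F}^2\le wt\epsilon^2. \tag{11}$$
*Form $H$ as in (3), and let $P'$ project onto its $w/2$ eigenvectors with the smallest absolute eigenvalues. Put $\kappa=\epsilon+p_{\lfloor w/4\rfloor+1}(\sigma)$. Then $\mathbb E\|P'y\|^2\le289\kappa$ for every fixed vector $y$ with $yy^*\preceq\sigma$.*

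*Proof.* Write $H=\sigma+V+N$, where $V=\mathbb EZ^2/(t\epsilon)$ and $\mathbb EN=0$. By (11), $\operatorname{tr}V\le w\epsilon$ and
$$\mathbb EN^2\preceq t^{-1}\mathbb E\big(Z+Z^2/(t\epsilon)\big)^2\preceq4t^{-1}\mathbb EZ^2=4\epsilon V.$$
The norm $\|P'H\|_{\rm op}$ is the singular value of $H$ with index $w/2+1$. Apply Weyl's inequality with index $\lfloor w/4\rfloor+1$ for $\sigma$ and index $\lfloor w/8\rfloor+1$ for each of $V$ and $N$. This gives
$$\|P'H\|_{\rm op}\le p_{\lfloor w/4\rfloor+1}(\sigma)+8\epsilon+\sqrt{8/w}\,\|N\|_{\rm F}.$$
Since $\mathbb E\|N\|_{\rm F}^2\le4w\epsilon^2$, the $L^2$ norm of the right side is at most $14\kappa$.

Put $M=\sigma+V+\kappa I$ and $z=M^{-1}y$, a deterministic vector. From $yy^*\preceq M$ we get $z^*Mz\le1$, so $\|z\|^2\le1/\kappa$ and $z^*Vz\le1$. Now
$$P'y=P'Hz+\kappa P'z-P'Nz .$$
The three terms have $L^2$ norms at most $14\sqrt\kappa$, $\sqrt\kappa$, and $2\sqrt\epsilon$. ∎

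**Lemma 8.** *For $j_0\le\ell\le n$, put $b_\ell=\|\rho-P_\ell\rho P_\ell\|_{\rm tr}$. Then*
$$\|\hat\rho-\rho\|_{\rm tr}\le8\big(\Delta(\rho)+r_\ell+b_\ell\big). \tag{12}$$
*If (10) holds, $\gamma\le A$, and $A^42^{-j_0/5}\le\gamma^4$, then $\mathbb E_\rho\Delta(\rho)\le C\gamma\eta$.*

*Proof.* Let $\sigma_\ell=P_\ell\rho P_\ell$ and $j=\min\{\ell,\hat\ell\}$. Both $\hat\sigma$ and $\sigma_\ell$ are supported on the range of $P_j$. The definition of $\Delta$ and the minimality of $(\hat\sigma,\hat\ell)$ give
$$\|\hat\sigma-\sigma_\ell\|_{\rm tr}\le\Delta(\hat\sigma)+\Delta(\sigma_\ell)+2r_{\hat\ell}+2r_\ell\le3\Delta(\sigma_\ell)+4r_\ell .$$
Also $\Delta(\sigma_\ell)\le\Delta(\rho)+b_\ell$. Passing to a nearest state at most doubles the error, which proves (12).

Now condition on the projectors, fix $j\ge j_0$, and let $N=P_j(\bar X-\rho)P_j$. This is an average of $t\ge T/2\ge d/2$ independent centered matrices, each of Frobenius norm at most $2Ad$. By (10),
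$$\mathbb E\|N\|_{\rm F}^2\le2A^22^{-j/5}w_j\eta^2\le v:=2\gamma^2w_j\eta^2 .$$
In the expansion of $\|N\|_{\rm F}^2$, terms indexed by distinct unordered pairs of records are uncorrelated. Therefore
$$\operatorname{Var}\|N\|_{\rm F}^2\le4A^2d^2t^{-3}\operatorname{tr}\mathcal K_{P_j}+2t^{-2}\operatorname{tr}\mathcal K_{P_j}^2\le CA^42^{-j/5}w_j\eta^4 .$$
We have $\|N\|_{\rm tr}\le\sqrt{w_j}\|N\|_{\rm F}$ and $r_j\ge2\sqrt{w_jv}$. Moreover, $(u-2\sqrt v)_+\le v^{-3/2}(u^2-v)_+^2$ for $u\ge0$. Hence
$$\mathbb E(\|N\|_{\rm tr}-r_j)_+\le\sqrt{w_j}\,v^{-3/2}\operatorname{Var}\|N\|_{\rm F}^2\le CA^4\gamma^{-3}2^{-j/5}\eta .$$
Sum over $j\ge j_0$. ∎

### C. Proof of Theorem 1

If $T<d$, then $\Psi_\eta=1$ and any estimator suffices. Assume $T\ge d$, and for now assume $k\ge k_0$.

*Choice I.* Take $\gamma=1$ and $j_0=C_1m$. The absolute integer $C_1$ is chosen so that $2^{j_0}\ge A^{20}$ and $2^{j_0/8}$ exceeds the factor $C^m$ in Proposition 5(a). Use the scores of Proposition 5(b) for $j<j_0$ and those of Proposition 5(a) for $j\ge j_0$. In every round $\|Z\|_{\rm F}\le2d\,2^{-5j/8}$, so (11) holds with
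$$\epsilon_j=16(j+1)^22^{-j/8}\eta .$$
For $j<j_0$, we may use the common value $R=C^m2^{16j_0}$. Fix $k_0$ so large that (10) holds for $k\ge k_0$ and $16R\,2^{j_0}\le2^{k_0m/2}$ for all $m\ge1$. Since $s_*\le2d\,2^{-k_0m/2}$, we obtain
$$8Rs_*\le w_{j_0}. \tag{13}$$
In particular, $j_0<n$.

*Choice II, for $T\ge d^2$.* Take $\gamma=A$, $j_0=0$, and $Z=P_jXP_j$. By Proposition 6, (11) holds with
$$\epsilon_j=8A(j+1)^2(2^{-j/10}\eta+\eta^2).$$

Both choices satisfy the hypotheses of Lemma 8 and $\sum_{j<n}\epsilon_j\le C\gamma\eta$. For Choice II, the last bound uses $n^3\eta\le n^32^{-n/2}\le C$.

*The comparison level.* Let $s$ be the least positive integer with $\tau_s(\rho)\le s\eta$. Under the hypothesis of (a), $s\le s_*$. We claim that
$$s\eta\le2\sum_i\min\{p_i,\eta\}\le2\Psi_\eta(\rho). \tag{14}$$
The sum is at least $\eta$ because $\eta\le1$. If $s>1$, it is also at least $(s-1)\eta$. Indeed, either $p_{s-1}\ge\eta$, or the sum is at least $\tau_{s-1}>(s-1)\eta$. This proves (14).

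Let $\ell$ be the least index with $w_\ell<8s$. Then $r_\ell\le48\gamma\Psi_\eta(\rho)$. Also $\ell\ge j_0$, which for Choice I follows from (13).

*The discarded part.* Let $\sigma_j$ be the mean of the round $j$ score, conditional on the earlier batches. Take $j<\ell$, so that $w_j\ge8s$. Split $\rho$ into its leading rank $s$ part and a remainder of trace $\tau_s$.

For $j\ge j_0$, this writes $\sigma_j$ as a matrix of rank at most $s\le w_j/8$ plus a positive matrix of trace at most $\tau_s$. Thus $p_{w_j/4+1}(\sigma_j)\le8\tau_s/w_j$. For $j<j_0$, the rank is at most $Rs\le w_j/8$ and the trace is at most $R\tau_s$, so $p_{w_j/4+1}(\sigma_j)\le8R\tau_s/w_j$. Summing the two geometric series and using (13) gives
$$\sum_{j<\ell}p_{w_j/4+1}(\sigma_j)\le3\tau_s/s\le3\eta .$$

Let $u_i$ be the eigenvectors of $\rho$. In every round $\sigma_j\succeq P_j\rho P_j/2$, so Lemma 7 applies conditionally to $y=\sqrt{p_i/2}\,P_ju_i$. The discarded subspaces are orthogonal, and therefore
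$$p_i\,\mathbb E\|(I-P_\ell)u_i\|^2=\sum_{j<\ell}p_i\,\mathbb E\|(P_j-P_{j+1})u_i\|^2\le C\gamma\eta .$$
It follows that
$$\mathbb Eb_\ell\le2\,\mathbb E\|(I-P_\ell)\rho\|_{\rm tr}\le2\sum_ip_i\,\mathbb E\|(I-P_\ell)u_i\|\le C\sqrt\gamma\,\Psi_\eta(\rho).$$
By Lemma 8 and (14), the risk is at most $C\gamma\Psi_\eta(\rho)$. With Choice I, this proves (a).

For (b) with $k\ge k_0$ and $T\le d^2$, use (a), noting that $d\eta\ge1$. For $T>d^2$, use Choice II. Taking $\ell=0$ in (12) gives the additional bound $CAd\eta$.

Finally, suppose $k<k_0$. Project the average of all $T$ shadows onto the states in Frobenius norm, as in [8]. By (9), this estimator satisfies
$$\mathbb E_\rho\|\hat\rho-\rho\|_{\rm tr}\le\tfrac54e^{3m/Q^2}d\eta . \tag{15}$$
Since $Q$ is bounded, $d=Q^m\le e^{Cm/Q^2}$. Together with $\eta\le\Psi_\eta(\rho)$, this proves (b). ∎

### D. Proof of (6)

We combine the operator norm fit of [1] with the standard median of means method. When $m/q$ is bounded, the variance bound of [4] could replace (F3).

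We may assume $T\ge g:=2d+1$, since otherwise $\mathsf r_{\alpha,L}\ge1/2$. If $k\le4$, then $d\le e^{Cm/q}$ and $\eta\le\mathsf r_{\alpha,L}$, so (15) suffices.

Let $k\ge6$. By Hölder's inequality, convexity in $\rho$, and (F3), the variable $(d+1)\langle v|B|v\rangle-1$ has variance at most $V=Ce^{11m/q}$ for every unit vector $v$. Take a $1/4$-net of the unit sphere with at most $9^{2d}$ points. For each net point $v$, let $\hat y_v$ be the median of $g$ group averages of this variable, with groups of size at least $T/(2g)$. Put $\xi=\max_v|\hat y_v-\langle v|\mathcal L(\rho)|v\rangle|$. Chebyshev's inequality and a union bound give, for $u\ge1$,
$$\mathbb P\big(\xi>u\sqrt{2gV/T}\big)\le9^{2d}(2/u)^g\le(18/u)^g.$$
Hence $\mathbb E\xi\le C\sqrt V\eta$.

A state $\hat\rho$ minimizing $\max_v|\hat y_v-\langle v|\mathcal L(\hat\rho)|v\rangle|$ has $\|\mathcal L(\hat\rho-\rho)\|_{\rm op}\le4\xi$. By (F2) and (9), its risk is at most $4\tau_s+Ce^{Cm/q}s\eta$ for every $s\le d$. Take $s=\min\{d,\lceil(L/\eta)^{1/\alpha}\rceil\}$, for which $\tau_s\le s\eta$ on the class. The loss is also at most $2$, and (6) follows. ∎

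## V. Periodic Circuit Estimates

### A. Bounded unbiased scores for one layer

Given $U_1$, the second layer is a product measurement of $U_1\rho U_1^*$. In this subsection and the next, $\nu$, $B$, $\beta_a$, and $\lambda_a$ refer to that product measurement, and $k\ge4$. Under $\nu$, $B=\bigotimes_jB_j$ has independent uniform stabilizer factors. Also $\lambda_a=(Q+1)^{-|a|}$, where $|a|$ counts the blocks on which $a$ is nonzero. The identities (2) still hold.

**Lemma 9.** *For every real linear map $\Lambda$ on Hermitian matrices, there is a score $Z_\Lambda$ with $\mathbb E_\rho Z_\Lambda=\Lambda(\rho)$ for all $\rho$ and*
$$\|Z_\Lambda\|_{\rm F}\le38^m\Big(\sum_a\big\|Q^{|a|-m}\Lambda(W_a)\big\|_{\rm F}^4\Big)^{1/4}. \tag{16}$$

*Proof.* We first show that vectors $x_a$ in a real Euclidean space satisfy
$$\big\|(\lambda_a\|x_a\|)_a\big\|_{\ell_{4/3}}\le19^m\,\mathbb E_\nu\Big\|\sum_a\beta_ax_a\Big\|. \tag{17}$$
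For scalars and $m=1$, this is Lemma 14. For larger $m$, write $a=(a_1,a')$ and apply that lemma in $a_1$ for each fixed $a'$. Minkowski's inequality then bounds the left side by
$$19\,\mathbb E_{B_1}\Big\|\Big(\lambda_{a'}\sum_{a_1}\beta_{a_1}x_{a_1,a'}\Big)_{a'}\Big\|_{\ell_{4/3}},$$
and induction finishes the scalar case. For vectors, apply the scalar case to $\langle g,x_a\rangle$ with $g$ standard Gaussian. Average over $g$, using Minkowski's inequality again and $\mathbb E|\langle g,x\rangle|=\sqrt{2/\pi}\|x\|$.

Put $y_a=\Lambda(W_a)/(d\lambda_a)$. By (17) and Hölder's inequality, the functional
$$\sum_a\beta_ax_a\longmapsto\sum_a\lambda_a\langle x_a,y_a\rangle_{\rm F}$$
has norm at most $19^m(\sum_a\|y_a\|_{\rm F}^4)^{1/4}$ on its domain, a subspace of the matrix valued space $L^1(\nu)$. By the Hahn–Banach theorem, it is represented by a function $Z_\Lambda$ whose Frobenius norm is bounded by this number. Thus $\mathbb E_\nu[Z_\Lambda\beta_a]=\Lambda(W_a)/d$, and (2) gives $\mathbb E_\rho Z_\Lambda=\Lambda(\rho)$. Finally, $1/(d\lambda_a)\le2^mQ^{|a|-m}$. ∎

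### B. Proof of Proposition 5

We construct the scores for one layer and restore $U_1$ at the end.

*Part (a).* Take $\Lambda(\sigma)=P\sigma P$. Then $\|PW_aP\|_{\rm F}^2\le w$ and $\sum_a\|PW_aP\|_{\rm F}^2=dw^2$. The sum in (16) is therefore at most $dw^3$. Use $Z=PZ_\Lambda P$.

*Part (b): a weighted score.* Define
$$\omega(B)=\Big(1+\frac dw\operatorname{tr}(PB)\Big)^{-1}.$$
Then $0<\omega\le1$, $\mathbb E_\nu\omega^{-1}=2$, and $\|d\omega\,PBP\|_{\rm F}\le w$. Because $B$ has rank one,
$$\mathbb E_\rho[d\omega B]=\mathbb E_\nu[\omega\,(dB)\rho(dB)].$$
For a set $J$ of blocks, let $G_J=\bigotimes_{j\in J}(QB_j-I)$, extended by the identity. Then $dB=\sum_JG_J$. For a real number $D>0$ to be chosen, set
$$G=\sum_{|J|<D}G_J=\sum_{|a|<D}\beta_aW_a,\qquad\Phi(\sigma)=\mathbb E_\nu[\omega\,G\sigma G].$$
Since $\mathbb E_\nu G=I$, the Cauchy–Schwarz inequality gives, for every vector $v$,
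$$\|\sigma^{1/2}v\|^2=\|\mathbb E_\nu\sigma^{1/2}Gv\|^2\le\mathbb E_\nu\omega^{-1}\cdot\mathbb E_\nu\big[\omega\|\sigma^{1/2}Gv\|^2\big]=2\langle v|\Phi(\sigma)|v\rangle .$$
Thus $\Phi(\sigma)\succeq\sigma/2$. Moreover, $\mathbb E_\nu G^2=\sum_{|a|<D}\lambda_aI\preceq2^mQ^DI$, so $\operatorname{tr}\Phi(\sigma)\le2^mQ^D\operatorname{tr}\sigma$.

*Removing the high order terms.* We have $\mathbb E_\rho[d\omega B]=\Phi(\rho)+\Lambda(\rho)$, where
$$\Lambda(\sigma)=\sum_{\max\{|J|,|J'|\}\ge D}\mathbb E_\nu[\omega\,G_J\sigma G_{J'}].$$
This map preserves Hermitian matrices. Fix a pair $(J,J')$ in the sum and put $y_a=Q^{|a|-m}\mathbb E_\nu[\omega G_JW_aG_{J'}]$. We bound this family in $\ell_2$ and in $\ell_\infty$.

The map $\omega\mapsto(y_a)_a$ on $L^2(\nu)$ is a tensor product of the Hilbert space operators in Lemma 15. Operator norms multiply under tensor products, and $|J\cup J'|\ge D$. Hence
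$$\sum_a\|y_a\|_{\rm F}^2\le C^md^3Q^{-D}. \tag{18}$$

For the $\ell_\infty$ bound, write $F_K=\bigotimes_{j\in K}QB_j$. The product $G_JW_aG_{J'}$ is a signed sum of at most $4^m$ terms $F_KW_aF_{K'}$. Since $B_jW_{a_j}B_j=\beta_{a_j}B_j$, such a term equals $V\xi F_{K\cup K'}V'$, where $V,V'$ are deterministic Pauli matrices and $\xi=\prod_{j\in K\cap K'}Q\beta_{a_j}$. The modulus $|\xi|$ depends only on the gates. The positive matrix $F_{K\cup K'}$ averages to $I$ over the outcome. Therefore
$$\big\|\mathbb E_\nu[\omega\xi F_{K\cup K'}]\big\|_{\rm op}\le\mathbb E_\nu|\xi|=\prod_{j\in K\cap K'}Q\lambda_{a_j}\le Q^{m-|a|}.$$
It follows that $\|y_a\|_{\rm F}\le4^m\sqrt d$.

Combining this with (18) gives $\sum_a\|y_a\|_{\rm F}^4\le C^md^4Q^{-D}$. There are at most $4^m$ pairs $(J,J')$. The triangle inequality in $\ell_4$ and Lemma 9 thus provide a score with $\|Z_\Lambda\|_{\rm F}\le C^mdQ^{-D/4}$, where $C>1$. Choose $D$ to make this bound equal to $w$. Then
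$$Z=P(d\omega B-Z_\Lambda)P$$
has mean $P\Phi(\rho)P$ and Frobenius norm at most $2w$.

*Restoring the first layer.* For each value of $U_1$, apply these constructions to $U_1PU_1^*$ and conjugate the scores back. The norm bounds, the unbiasedness in (a), the domination, and the trace bound all survive averaging over $U_1$.

Each matrix $U_1^*GU_1$ is a combination of Pauli matrices supported on fewer than $2D$ first layer blocks. There are at most $2^mQ^{4D}$ such Pauli matrices, and this set does not depend on $U_1$. The range of the averaged matrix $\Phi(\sigma)$ lies in the span of the images of the range of $\sigma$ under them. So we may take $R=2^mQ^{4D}\le C^m(d/w)^{16}$. ∎

### C. Proof of Proposition 6

We return to the two layer ensemble. A subscript $j$ on a label now denotes its restriction to a first layer block.

*Curvature.* Given $U_1$, the probability that $a\in S$ is $(Q+1)^{-h}$, where $h$ counts the second layer blocks on which $U_1W_aU_1^*$ is nontrivial. Changing a zero component $a_j$ to a nonzero one cannot decrease $h$. So the smallest $\lambda_a$ is the one in (F4).

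The eigenvalues of the matrix in (F4) solve $\mu^2-(Q+1)\mu-Q=0$. They satisfy $\mu_+\ge Q+2-2/Q>5$ and $|\mu_-|<1$. Hence
$$d\lambda_a\ge\tfrac45\big(1-3/(Q+1)^2\big)^m\ge\tfrac45e^{-3m/Q^2}.$$
Since $\|X\|_{\rm F}^2=d^{-1}\sum_{a\in S}\lambda_a^{-2}$, we obtain (9).

*Conditional inclusion probabilities.* Let a label $e$ be nonzero exactly on the set $J$ of first layer blocks. Let $u(J)$ count the second layer blocks meeting $J$. We claim that every label $a$ satisfies
$$\mathbb P(e\in S\mid a\in S)\le64^{|J|}\,Q^{-u(J)}\prod_{j\in J}Q^{2\cdot\mathbf 1\{a_j=e_j\}}. \tag{19}$$

Use primes for the images of labels under $U_1$, and let $S'_i$ be the subspace measured by the $i$th second layer gate. Condition on $a'$ and on $a\in S$. All gates remain independent. Put $J'=\{j\in J:a_j\ne e_j\}$. For $j\notin J'$, the label $e'_j$ is determined. For $j\in J'$, Witt's theorem shows that $e'_j$ is uniform on the labels outside $\{0,a_j'\}$ that have a prescribed commutation relation with $a'_j$. There are at least $Q^2/2-2\ge Q^2/4$ such labels. At the cost of a factor $4^{|J|}$, we may therefore take the halves of these $e'_j$ to be independent and uniform on $Q$ values each.

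Consider a second layer block $i$ containing such a half, and fix the label on its other half. Let $V$ be the space of the $Q$ labels supported on the free half. The choices that give an element of $S'_i$ form either the empty set or a coset of $S'_i\cap V$. Under the conditioning, any label other than zero and the restriction of $a'$ lies in $S'_i$ with probability at most $2/(Q+2)$. Thus $\mathbb E|S'_i\cap V|\le4$, and the block contributes a factor at most $4/Q$. The blocks are independent, so the probability in (19) is at most $4^{|J|}(4/Q)^{u(J')}$. The claim follows from $u(J)-2|J\setminus J'|\le u(J')\le2|J|$.

*A Schatten norm bound.* Define the $d^2\times d^2$ matrix
$$\Gamma_{ab}=\mathbb E_\nu[f_\rho\beta_a\beta_b]\big/\sqrt{\lambda_a\lambda_b}.$$
Let $\Gamma_J$ retain the entries for which $a+b$ is nonzero exactly on $J$. By (2), $\Gamma_J$ is the compression of multiplication by $\sum_e\rho_e\beta_e$ to the orthonormal functions $\beta_a/\sqrt{\lambda_a}$, where $e$ runs over the labels with support $J$. At most $Q^{|J|}$ of these labels lie in the commuting set $S$. Hence $\|\Gamma_J\|_{\rm op}\le Q^{|J|}$.

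For $e=a+b$, we also have
$$\Gamma_{ab}^2\le\rho_e^2\,\mathbb P(e\in S\mid a\in S)\,\mathbb P(e\in S\mid b\in S).$$
Apply (19) twice and average over uniform $a$. Each $j\in J$ contributes the mean of $Q^{2\cdot\mathbf 1\{a_j\in\{0,e_j\}\}}$, which is at most $3$. Parseval's identity for the reduced state on $J$ gives $\sum_e\rho_e^2\le Q^{|J|}$. Write $\mathsf a(J)=u(J)-|J|$. This is the number of maximal arcs of $J$, except that it is zero for the full ring. We obtain
$$d^{-2}\|\Gamma_J\|_{\rm F}^2\le C^{|J|}Q^{-|J|-2\mathsf a(J)}.$$
The inequality $\|\Gamma_J\|_{5/2}^{5/2}\le\|\Gamma_J\|_{\rm op}^{1/2}\|\Gamma_J\|_{\rm F}^2$ now yields
$$\|\Gamma_J\|_{5/2}^2\le d^{8/5}z^{|J|}Q^{-8\mathsf a(J)/5},\qquad z=CQ^{-2/5}. \tag{20}$$

Let $\mathcal E_j$ delete the entries with $a_j\ne b_j$. This pinching contracts every Schatten norm. For any matrix $Y$, put $M=\mathcal E_jY$ and $N=Y-M$. Then $\|M-N\|_{5/2}\ge\|M\|_{5/2}$, so (F5) gives $\|Y\|_{5/2}^2\le\|M\|_{5/2}^2+3\|N\|_{5/2}^2$. Iterating over the blocks gives
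$$\|\Gamma\|_{5/2}^2\le\sum_J3^{|J|}\|\Gamma_J\|_{5/2}^2 .$$
Take $k$ large enough that $3z\le1/2$. An arc is determined by its first block and its length. The arcs starting at one block have total weight at most $6zQ^{-8/5}\le C/Q^2$, and the full ring has weight at most one. By (20),
$$\|\Gamma\|_{5/2}^2\le d^{8/5}\big[1+(1+C/Q^2)^m\big].$$

In the orthonormal basis $W_a/\sqrt d$, the second moment operator of $X$ has entries $\Gamma_{ab}/(d\sqrt{\lambda_a\lambda_b})$. By (9), its Schatten $5/2$ norm is at most $A^2d^{4/5}$. The operator $\mathcal K_P$ is its compression to a space of dimension $w^2$. Hölder's inequality for the eigenvalues gives (10). ∎

## VI. Lower Bounds for the Periodic Ensemble

### A. A testing reduction

As in [1], we add a random component of rank two. Let $\Pi$ be a Haar random projector of rank two. Given positive semidefinite matrices $\sigma_\theta$, $\theta\in\{\pm1\}^{\mathcal J}$, with a common trace at most $1/2$, define
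$$\rho_\theta=\tfrac12(1-\operatorname{tr}\sigma_\theta)\Pi+\sigma_\theta .$$
For $s\ge2$, we have $\tau_s(\rho_\theta)\le\tau_{s-2}(\sigma_\theta)$. Put $g=\frac d4\operatorname{tr}(\Pi B)$. For fixed $B$, the variable $\operatorname{tr}(\Pi B)$ has law $\operatorname{Beta}(2,d-2)$, so
$$f_{\rho_\theta}\ge g+d\operatorname{tr}(\sigma_\theta B),\qquad\mathbb E_\Pi g^{-1}\le4. \tag{21}$$
For $e\in\mathcal J$, let $f$ and $f'$ be the densities at $\theta$ and at $\theta$ with coordinate $e$ flipped. With $\theta$ uniform, put
$$h_e^2=\mathbb E_{\theta,\Pi,\nu}(\sqrt f-\sqrt{f'})^2\le\mathbb E_{\theta,\Pi,\nu}\frac{(f-f')^2}{f+f'}.$$
The next lemma is a trace norm form of Assouad's method [20].

**Lemma 10.** *Suppose $\operatorname{tr}(O_e\sigma_\theta)=\mu_e\theta_e$, where $\mu_e>0$ and the Hermitian matrices $O_e$ are Frobenius orthonormal. Put $M=\sum_e\mu_e$. If $\sum_e\mu_eh_e^2\le M/(4T)$, then every estimator has risk at least $cM/\sqrt d$ at one of the states $\rho_\theta$.*

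*Proof.* Draw $\theta'$ independently from the posterior law of $\theta$ given the data and $\Pi$. Total variation is at most Hellinger distance, and squared Hellinger distance is subadditive over copies. Hence $\mathbb P(\theta'_e\ne\theta_e)\ge\frac12(1-\sqrt T h_e)$. By Jensen's inequality, $Y=\sum_e\mu_e\mathbf 1\{\theta'_e\ne\theta_e\}$ has mean at least $M/4$. Since $0\le Y\le M$, we get $\mathbb E\sqrt Y\ge\sqrt M/4$.

Let $O_\theta=\sum_e\theta_eO_e$. Every unit vector satisfies $\sum_e\langle v|O_e|v\rangle^2\le1$. Hoeffding's inequality on a $1/4$-net therefore gives $\mathbb E\|O_\theta\|_{\rm op}\le C\sqrt d$. Moreover,
$$4Y=\operatorname{tr}\big[(O_\theta-O_{\theta'})(\rho_\theta-\rho_{\theta'})\big]\le\|O_\theta-O_{\theta'}\|_{\rm op}\|\rho_\theta-\rho_{\theta'}\|_{\rm tr}.$$
Take square roots and expectations, and apply Cauchy–Schwarz. This gives $M/4\le C\sqrt d\,\mathbb E\|\rho_\theta-\rho_{\theta'}\|_{\rm tr}$. The two states have the same joint law with the data, so the last expectation is at most twice the Bayes risk of any estimator. ∎

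### B. Rarely measured Pauli directions

**Proposition 11.** *For every $\alpha>1$ and all sufficiently large $T$,*
$$\mathfrak R_T^{\rm per}(\mathcal C_{\alpha,d}(1))\ge c\,e^{m/(12Q^2)}\,d\eta .$$

*Proof.* A uniform element of $S$ has law $a\mapsto\lambda_a/d$. Its image under $U_1$ has independent restrictions to the second layer blocks. Each restriction vanishes on a given half with probability $Q^{-1}(1+(Q-1)\pi_1)=2/(Q+1)$.

Choose $\lfloor m/2\rfloor$ first layer blocks that meet disjoint pairs of second layer blocks. Under the law $\lambda_a/d$, the label vanishes on them independently, each with probability $4/(Q+1)^2$. Under the uniform law, the probability is $1/Q^2$. The Hellinger affinity of these two Bernoulli laws is at most
$$1-\tfrac12\Big(\frac2{Q+1}-\frac1Q\Big)^2\le e^{-1/(6Q^2)}.$$
Affinity cannot decrease when one passes to a statistic. Hence $d^{-2}\sum_a\sqrt{d\lambda_a}\le e^{-\lfloor m/2\rfloor/(6Q^2)}$. By Markov's inequality, there is a set $\mathcal J$ of at least $d^2/4$ nonzero labels with
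$$d\lambda_a\le\vartheta:=4e^{-\lfloor m/2\rfloor/(3Q^2)}.$$

Take
$$\sigma_\theta=\frac1d\Big(\frac{d^{1-\alpha}}2I+\delta\sum_{a\in\mathcal J}\theta_aW_a\Big),\qquad\delta=\frac\eta{8\sqrt\vartheta}.$$
For large $T$, these matrices are positive. Their trace is $d^{1-\alpha}/2$, so $\rho_\theta\in\mathcal C_{\alpha,d}(1)$. Flipping $\theta_a$ changes the density by $\pm2\delta\beta_a$. By (21), $h_a^2\le16\delta^2\lambda_a\le1/(4T)$. Lemma 10, with $O_a=W_a/\sqrt d$ and $\mu_a=\delta/\sqrt d$, gives risk at least $cd\delta$. ∎

### C. Vanishing overlaps

When $m\gg q$, a measured vector is usually exactly orthogonal to a given basis state. The proof follows the rank of a product of random stabilizer matrices. This is a purification process of the kind studied in [18].

**Lemma 12.** *Every computational basis vector $|j\rangle$ satisfies $\nu(\langle\psi|j\rangle\ne0)\le2e^{-m/(15q)}$.*

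*Proof.* Both $U_1|j\rangle$ and $U_2^*|x\rangle$ are products of independent uniform stabilizer states. View each factor as a $q\times q$ matrix indexed by its two half blocks. The uniform stabilizer law is invariant under complex conjugation. Hence $\langle\psi|j\rangle=\operatorname{tr}(M_{2m}\cdots M_1)$, where the $M_t$ are independent reshaped uniform stabilizer states.

A partial product is obtained by projecting stabilizer states onto Bell pairs. It is therefore zero or proportional to a reshaped stabilizer state. In the second case its range is a stabilizer code, with projector $E$ and dimension $r\le q$, a power of two. We start with $E=I$.

Condition on a nonzero partial product, and let $M$ be the next factor. Exactly $qr$ Pauli labels on the half block commute with all stabilizers of the code. Let $N$ count the nonzero ones that satisfy $MW_a=\pm M$. This event says that a fixed nonzero label on the full block stabilizes the state up to sign. Thus
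$$\frac{2r}{5q}\le\mathbb EN=(qr-1)\pi_1\le1,\qquad\mathbb EN(N-1)\le(qr-1)^2\pi_2\le2(\mathbb EN)^2 .$$
The second moment method gives $\mathbb P(N\ge1)\ge\mathbb EN/3$.

Given the unsigned stabilizer group, choose one such label $a$. Its sign is uniform. With $E_\pm=(I\pm W_a)/2$, we have $M=ME_\pm$ for the corresponding sign. The projectors $E_\pm$ commute with $E$, so the ranks of $E_+E$ and $E_-E$ sum to $r$. At least one sign therefore makes the next rank at most $r/2$. This happens with probability at least $r/(15q)$.

Put $V(r)=2-1/r$ for $r\ge1$ and $V(0)=0$. The rank never increases, and a drop from $r$ lowers $V$ by at least $1/r$. Since $V\le2$, each step multiplies its expectation by at most $1-1/(30q)$. Finally, $V\ge1$ whenever the product is nonzero. ∎

**Proposition 13.** *For $\alpha>1$ and $d\le T\le de^{2m/(15q)}$,*
$$\mathfrak R_T^{\rm per}(\mathcal C_{\alpha,d}(1))\ge c_\alpha\sqrt\eta\sum_{1\le j\le\eta^{-1/\alpha}}j^{-\alpha/2}.$$

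*Proof.* Set
$$b=2^{-\alpha}\frac{\alpha-1}\alpha,\quad v_j=bj^{-\alpha},\quad s=\lfloor\eta^{-1/\alpha}\rfloor,\quad\epsilon=\eta\min\{2^{-9},b/2\},\quad\delta=\sqrt{2\epsilon/d}.$$
Then $1\le s\le d/2$, and $v_j\ge2\epsilon$ for $j\le s$. Number the computational basis from $1$ to $d$, and define
$$z_j=\sqrt{v_j-\epsilon}\,|j\rangle+\delta\sum_{i>d/2}\theta_{ij}|i\rangle,\qquad\sigma_\theta=\sum_{j\le s}z_jz_j^* .$$
We have $\|z_j\|^2=v_j$ and $\sum_jv_j\le1/2$. Also $\sum_{j\ge t-1}v_j\le t^{1-\alpha}$ for $t\ge2$. Hence $\rho_\theta\in\mathcal C_{\alpha,d}(1)$. With $O_{ij}=(|i\rangle\langle j|+|j\rangle\langle i|)/\sqrt2$, the coefficients in Lemma 10 are
$$\mu_{ij}=\delta\sqrt{2(v_j-\epsilon)}\ge\delta\sqrt{v_j}.$$
They do not depend on $i$.

Write $\phi(y)=\sqrt d\,\langle\psi|y\rangle$ and $z_j=y+\delta\theta_{ij}|i\rangle$. Flipping $\theta_{ij}$ gives $|f-f'|\le4\delta|\phi(y)||\phi(i)|$. By (21), $f+f'\ge2g+2|\phi(y)|^2$. Thus
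$$\frac{(f-f')^2}{f+f'}\le8\delta^2|\phi(i)|^2\min\{1,|\phi(y)|^2/g\}.$$
Fix $\psi$, and note that $\sum_i|\phi(i)|^2=d$. If $\phi(j)=0$, then $\mathbb E_\theta|\phi(y)|^2\le\delta^2d=2\epsilon$. By (21), the mean of the minimum over $\theta$ and $\Pi$ is at most $\mathbf 1\{\phi(j)\ne0\}+8\epsilon$. The average of $|\phi(i)|^2$ over $i>d/2$ is at most $2$. Lemma 12 and the restriction on $T$ give $\nu(\phi(j)\ne0)\le2\eta$. Therefore
$$\frac2d\sum_{i>d/2}h_{ij}^2\le\frac{32\epsilon}d(2\eta+8\epsilon)\le\frac{\eta^2}{4d}=\frac1{4T}.$$
Lemma 10 now gives risk at least $c\sqrt d\,\delta\sum_{j\le s}\sqrt{v_j}$, which is the stated bound. ∎

## VII. Discussion

The transition at $\alpha=2$ comes from the functional $\Psi_\eta$. With small blocks, an eigenvalue $p>\eta$ can cost $\sqrt{p\eta}$ in trace norm, compared with $\eta$ under a global measurement. For $\alpha<2$, the total cost is dominated by eigenvalues of order $\eta$, where the two costs agree. For $\alpha>2$, it is dominated by the leading eigenvalues.

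The constant $k_0$ produced by our proof is large, and we have not optimized it. The scores of Lemma 9 solve finite convex programs, but we do not claim a reconstruction time comparable to that of [1]. Theorem 3 decides when $\mathfrak I_2$ is bounded without determining its growth. For fixed $k$ and $\alpha<2$, the exact risk just beyond the range (4) remains open. The lower bounds of Section VI concern the periodic ensemble and do not exclude other shallow designs.

## Appendix: Local Stabilizer Estimates

Here $B$ is a uniform stabilizer projector on $k\ge4$ qubits. Thus $\lambda_0=1$, and $\lambda_a=\pi_1$ for $a\ne0$.

**Lemma 14.** *For real $x_a$ and $F=\sum_ax_a\beta_a$, we have $\|(\lambda_ax_a)_a\|_{\ell_{4/3}}\le19\,\mathbb E|F|$.*

*Proof.* Normalize so that $\mathbb E|F|=1$. Then $|x_0|=|\mathbb EF|\le1$. Let $\mathcal A$ consist of $Q/4$ nonzero labels with the largest $|x_a|$. Given $S$, the functions $\beta_a$ with $a\in S$ are orthonormal signs. Hence $\mathbb E[\,|F|\mid S]\ge\max_{a\in S}|x_a|$, and
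$$1\ge\sum_{a\in\mathcal A}|x_a|\,\mathbb P(S\cap\mathcal A=\{a\})\ge\Big(\pi_1-\frac Q4\pi_2\Big)\sum_{a\in\mathcal A}|x_a|\ge\frac{\pi_1}2\sum_{a\in\mathcal A}|x_a| .$$
Obtain $y$ from $x$ by setting the coordinates in $\mathcal A\cup\{0\}$ to zero, and let $F'=\sum_ay_a\beta_a$. Then $\mathbb E|F'|\le4$ and $\|y\|_\infty\le8(Q+1)/Q\le10$. Put $v=\mathbb EF'^2=\pi_1\|y\|_2^2$.

For nonzero labels, $\mathbb E\beta_a\beta_b\beta_c\beta_e$ vanishes unless the labels commute and sum to zero. In that case it equals $\pi_r\operatorname{tr}(W_aW_bW_cW_e)/Q$, where $r\le3$ is the dimension of their span. If $r=1$, all four labels coincide. If $r=2$, they form two pairs. Consequently
$$\mathbb EF'^4\le\pi_1\sum_ay_a^4+3\pi_2\|y\|_2^4+\frac{\pi_3}Q|\Sigma|,$$
where
$$\Sigma=\sum_{a,b,c,e}y_ay_by_cy_e\operatorname{tr}(W_aW_bW_cW_e)\,\mathbf 1\{a,b,c\text{ commute}\}.$$

Let $s_{ab}=\pm1$ be the commutation sign. The indicator equals $\frac18(1+s_{ab})(1+s_{bc})(1+s_{ac})$. Six of the eight monomials are absorbed by reordering $W_a,W_b,W_c$. The other two are $s_{ac}$ and $s_{ab}s_{bc}$, and the latter takes the form of the former after $W_a$ and $W_b$ are swapped and relabeled. So $\Sigma$ is an average of sums
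$$\sum_{a,b,c,e}\varepsilon_{ac}\,y_ay_by_cy_e\operatorname{tr}(W_aW_bW_cW_e),\qquad\varepsilon_{ac}=\pm1 .$$
Write the trace as a sum over four matrix indices and apply Cauchy–Schwarz in those indices. The modulus of each sum is at most
$$\Big\|\sum_{a,c}\varepsilon_{ac}y_ay_cW_a\otimes W_c\Big\|_{\rm F}\ \Big\|\sum_{b,e}y_by_eW_b\otimes W_e\Big\|_{\rm F}=Q^2\|y\|_2^4 .$$
Since $\pi_2\le2\pi_1^2$ and $Q\pi_3\le8\pi_1^2$, we conclude that $\mathbb EF'^4\le100v+14v^2$.

Hölder's inequality gives $v^3\le(\mathbb E|F'|)^2\,\mathbb EF'^4\le1600v+224v^2$, so $v<256$. Hence $\|\pi_1y\|_{4/3}\le Q^{1/2}\pi_1\|y\|_2\le\sqrt v<16$. The coordinate $0$ contributes at most $1$, and the coordinates in $\mathcal A$ contribute at most $2$. ∎

**Lemma 15.** *Put $\tilde B=QB-I$ and $|a|=\mathbf 1\{a\ne0\}$. For $i,i'\in\{0,1\}$, consider the operator*
$$\omega\longmapsto\big(Q^{|a|-1}\,\mathbb E[\omega\,\tilde B^{\,i}W_a\tilde B^{\,i'}]\big)_a$$
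*from complex $L^2$ to the direct sum of the Frobenius spaces. Its squared norm is at most $Q^3$ if $i=i'=0$, and at most $CQ^2$ otherwise.*

*Proof.* There are $Q^2$ labels and $\|W_a\|_{\rm F}^2=Q$, which settles the case $i=i'=0$. Since $\tilde B=\sum_{b\ne0}\beta_bW_b$, Bessel's inequality gives $\|\mathbb E\,\omega\tilde B\|_{\rm F}^2\le Q\pi_1\|\omega\|_2^2\le\|\omega\|_2^2$. This settles the cases $i+i'=1$.

Let $i=i'=1$. We have $\mathbb E\tilde B^2=(Q-1)I$, and $\mathbb E\tilde BW_a\tilde B=-\pi_1W_a$ for $a\ne0$. The image of the constant function $1$ therefore has squared norm at most $2Q$. It remains to treat functions with $\mathbb E\omega=0$. Orthogonality of the maps $Y\mapsto W_bYW_c$ gives
$$\sum_a\big\|\mathbb E[\omega\tilde BW_a\tilde B]\big\|_{\rm F}^2=Q^3\sum_{b,c\ne0}|\mathbb E\,\omega\beta_b\beta_c|^2 .$$
It suffices to show that the covariance matrix of the variables $\beta_b\beta_c$ has norm at most $C/Q$. This matrix is block diagonal according to $e=b+c$.

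For $e\ne0$, the entry indexed by $b,b'\notin\{0,e\}$ has modulus at most $\mathbb P(b,b',e\in S)$. This probability is at most $\pi_2$ for $b'\in\{b,b+e\}$ and at most $\pi_3$ otherwise. Each absolute row sum is thus at most $2\pi_2+Q^2\pi_3\le12/Q$.

For $e=0$, the block is
$$(\pi_1-\pi_2)I+\frac{\pi_2}2(s_{bb'})_{b,b'}+\Big(\frac{\pi_2}2-\pi_1^2\Big)\mathbf 1\mathbf 1^{\mathsf T}.$$
The last term is negative semidefinite. The sign matrix is a submatrix of a Hadamard matrix of order $Q^2$, so its norm is at most $Q$. The block is positive semidefinite, and its norm is therefore at most $\pi_1+Q\pi_2/2\le2/Q$. ∎
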